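# The Unsafeguarded Gauss-Newton Search Step at a Nonzero Residual: Periodic Directions and a Threshold of Order $1/n$

Claude

*Autonomous unpublished manuscript*

## Abstract

A cheap search step for derivative-free least squares is the Gauss-Newton step built from a simplex Jacobian. We study its unsafeguarded repetition on the last $n+1$ points, for $n\ge2$, near a nondegenerate minimizer of a smooth problem with full-rank Jacobian. Let $S\neq0$ be the part of the Hessian neglected by Gauss-Newton, measured relative to the part retained. With exact Jacobians, $\|S\|<1$ gives local convergence.

With simplex Jacobians the step directions are, to first order, periodic with period $n+2$. We deduce that a positive fraction of small starting simplices is repelled from the minimizer, however small $S$ is. Almost every starting shape is repelled if all eigenvalues of $S$ exceed an explicit number $\sigma_n\sim2\pi/n$. The order $1/n$ is sharp: for generic $S$ with $\|S\|<1/(8(n+2))$, a positive fraction converges. As $S$ tends to zero along a ray, this fraction tends to one, and the typical linear rate is of order $\|S\|^{1/(n+1)}$.

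**Keywords:** Nonlinear least squares, search step, simplex gradients, secant methods, local convergence.

## 1 Introduction

When $f(x)=\|F(x)\|^2$, with $F:\mathbb R^n\to\mathbb R^m$, is minimized without derivatives, a natural surrogate is obtained by interpolating $F$ linearly at $n+1$ points already evaluated. Gratton and Vicente [7] minimize this surrogate in the search step of their trust-region framework, with no control of the geometry of the points. They attribute part of its good performance to test problems whose residual is small, or whose Hessian is dominated by the Gauss-Newton term. For exact Jacobians this explanation is a classical theorem [4, Section 10.2]. We ask whether it is also a theorem for the surrogate, and how small the neglected term must then be.

The step has a long history, which includes Peckham's method [12] and the Dud algorithm [13]. For $m=n$ its repetition is Wolfe's secant method [16]. That method converges superlinearly provided that its steps stay uniformly linearly independent [9, 11], and stabilized versions enforce conditions of this type [1]. The globally convergent methods of [2, 18] manage their sample sets, and the local analysis in [17] concerns zero residuals. Nonzero residuals are covered in [14], but for a method that recomputes a full divided difference at each iteration. Whether geometry control can be omitted is examined in [6, 15] for quadratic models. We know of no local analysis, at a nonzero residual, of the unsafeguarded step with one evaluation per iteration.

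This paper gives such an analysis, under the smoothness and nondegeneracy conditions of Assumption 2.1. Let $S\ne0$ be the relative neglected term, and start from a simplex of random shape whose size tends to zero. Call a shape *repelled* if the run leaves a ball around the minimizer whose radius does not depend on that size. We prove that a positive fraction of shapes is always repelled. Almost every shape is repelled if all eigenvalues of $S$ exceed

$$\sigma_n=\frac{2\sin(\pi/(n+2))}{1-\sin(\pi/(n+2))}\sim\frac{2\pi}{n}.\tag{1}$$

One has $\sigma_n<1$ for $n\ge8$. For example, let $F(x)=(x,\,0.07+\frac12\|x\|^2)$ and $n=100$. Then $f$ is strongly convex and Gauss-Newton converges locally with factor $0.07$, yet the simplex version repels almost every shape. In the other direction, a positive fraction of shapes gives convergence if $S$ is generic and $\|S\|<1/(8(n+2))$. This fraction tends to one as $S\to0$ along a ray.

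All of these results come from a conservation law. To first order, the step directions repeat every $n+2$ iterations, so their geometry neither decays nor corrects itself. The configurations of directions that arise are the Napier cycles of classical geometry, which for $n=3$ are Gauss's *pentagramma mirificum* [3, 8]. In the degenerate case $S=-I$, which we exclude, our first-order iteration is the iterated circumcenter map, whose periodic structure is known [10].

Section 2 derives the first-order iteration and reduces it to a periodic linear recurrence. Section 3 studies the stability of this recurrence. Section 4 returns to the nonlinear iteration and ends with the main result, Theorem 4.3. Section 5 discusses the scope of the results.

## 2 The search step and its tangent iteration

### 2.1 The repeated Gauss-Newton search step

To isolate the surrogate, we omit the step bound and the acceptance test of [7]. We also interpolate at the most recent points, where [7] uses the closest ones. Any finite stretch of the resulting iteration is an admissible search step in that framework.

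**Algorithm 2.1 Repeated Gauss-Newton search step**

**Initialization:** Choose $x_0,\dots,x_n$ and set $k=n$.

**Step 1 (simplex Jacobian):** Compute $J_k$ from $J_k(x_j-x_k)=F(x_j)-F(x_k)$, $k-n\le j\le k-1$.

**Step 2 (step calculation):** Let $p_k$ minimize $\|J_kp+F(x_k)\|$. Set $x_{k+1}=x_k+p_k$, increase $k$ by one, and go to Step 1.

An iteration is well defined if its $n+1$ points are affinely independent and $J_k$ has rank $n$.

**Assumption 2.1** *Let $n\ge2$, and let $F$ have Lipschitz continuous second derivatives near a point $x_*$ with $\nabla f(x_*)=0$ and $\nabla^2f(x_*)\succ0$. Assume that $A=F'(x_*)$ has rank $n$ and that $S=\sum_iF_i(x_*)\nabla^2F_i(x_*)$ is nonzero.*

This assumption is in force throughout. The algorithm is affine invariant, so we take $x_*=0$ and $A^\top A=I$. All conditions on $S$ refer to these coordinates. The exact Gauss-Newton map is then $x\mapsto-Sx+\mathcal O(\|x\|^2)$. We write

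$$H=I+S\succ0,\qquad q(x)=\tfrac12x^\top Sx,\qquad N=n+2,\qquad\phi=\pi/N.$$

The starting points are $x_j=\epsilon y_j$, where $Y=(y_0,\dots,y_n)$ is the *shape*. We fix a probability $\mathbb P$ on shapes with a density that is positive near the origin. For example, the $y_j$ may be independent and uniform in a ball centered there.

For all $j\ge0$ write $p_j=x_{j+1}-x_j=t_ju_j$, with $\|u_j\|=1$ and $t_j$ of either sign, and let $x_{j+1/2}=(x_j+x_{j+1})/2$. The simplex gradient $g_k$ of $q$ at $X=(x_{k-n},\dots,x_k)$ is determined by

$$u_j^\top g_k=u_j^\top Sx_{j+1/2},\qquad k-n\le j\le k-1.\tag{2}$$

**Lemma 2.1** *For each $\Lambda$ there are $C,R_0>0$ with the following property. If $U=[u_{k-n},\dots,u_{k-1}]$ satisfies $\|U^{-1}\|\le\Lambda$ and the points of $X$ lie in $B(0;R)$, $R\le R_0$, then iteration $k$ is well defined and $x_{k+1}=-g_k+e_k$. Here $e_k$ is a function of $(X,U)$ bounded by $CR^2$, with Lipschitz constants $CR$ in $X$ and $CR^2$ in $U$.*

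**Proof.** We have $J_k=A+E$, where $Eu_j=\int_0^1[F'(x_j+sp_j)-A]u_j\,ds$. Use this formula and (2) to regard $E$ and $g_k$ as functions of independent variables $X$ and $U$. Say that a function has order $i$ if its bound and its two Lipschitz constants are $\mathcal O(R^i)$, $\mathcal O(R^{i-1})$, and $\mathcal O(R^i)$. Orders add under products.

The matrix $E$ has order one. Hence $J_k$ has full rank for small $R$, and $(J_k^\top J_k)^{-1}-I$ has order one. The vector $d=F(x_k)-F(0)-J_kx_k$ has order two. So does $E^\top F(0)-g_k$, because $x\mapsto F'(x)^\top F(0)-Sx$ has a Lipschitz derivative and vanishes at $0$ together with that derivative. Since $A^\top F(0)=0$,

$$x_{k+1}=-(J_k^\top J_k)^{-1}\big(E^\top F(0)+J_k^\top d\big),$$

and so $x_{k+1}+g_k$ has order two. ■

By (2), the conclusion can be written as

$$u_j^\top(x_{k+1}+Sx_{j+1/2})=u_j^\top e_k,\qquad k-n\le j\le k-1.\tag{3}$$

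Subtracting two consecutive instances gives, for $k\ge n+1$,

$$u_j^\top p_k=u_j^\top(e_k-e_{k-1}),\qquad k-n\le j\le k-2.\tag{4}$$

The *tangent iteration* is $x_{k+1}=-g_k$. It is rational and homogeneous of degree one, and it satisfies (3) and (4) with zero right-hand sides.

### 2.2 The reduction to a periodic linear recurrence

Relation (4) suggests the following definition.

**Definition 2.1** *A cycle is a sequence $(u_j)_{j\in\mathbb Z}$ of unit vectors in $\mathbb R^n$ such that any $n$ consecutive ones are independent and $u_i^\top u_j=0$ whenever $2\le|i-j|\le n$.*

In a cycle, $u_j$ and $u_{j+N}$ are both orthogonal to $u_{j+2},\dots,u_{j+n}$. Hence $u_{j+N}=\pm u_j$. Signs are immaterial, and we take $u_{j+N}=u_j$ unless stated otherwise. The numbers $c_j=u_{j-1}^\top u_j$ are nonzero, since otherwise $u_j$ would be orthogonal to a basis.

To *continue* a basis $(u_{k-n+1},\dots,u_k)$ means to take, for each $j>k$, a unit normal $u_j$ to $u_{j-n},\dots,u_{j-2}$. If any $n$ consecutive vectors remain independent, then $(u_j)_{j\ge k-1}$ is part of a cycle. By periodicity, this requires only finitely many determinants to be nonzero.

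Continuation always succeeds when the Gram matrix of the basis $u_1,\dots,u_n$ is tridiagonal with nonzero subdiagonal. Indeed, $u_n^\top u_{n+1}\ne0$, and taking inner products with $u_1,\dots,u_n$ in turn shows that any linear relation among $u_2,\dots,u_{n+1}$ is trivial. Cycles thus correspond to such bases, and by the polar decomposition they form a smooth manifold. Near this manifold, continuation is a smooth map onto it.

On a fixed cycle consider the linear recurrence

$$x_{j+1}=x_j+t_ju_j,\qquad u_j^\top(x_{j+2}+Sx_{j+1/2})=0.\tag{5}$$

Its second equation reads

$$c_{j+1}t_{j+1}=-u_j^\top Hx_{j+1}+\tfrac12t_j\,u_j^\top Su_j.\tag{6}$$

Thus $z_j=(x_j,t_j)\in\mathbb R^{n+1}$ satisfies $z_{j+1}=L_{j+1}z_j$, where the matrices $L_j$ are $N$-periodic and $\det L_{j+1}=u_j^\top Su_j/(2c_{j+1})$. By orthogonality, every solution also satisfies

$$u_j^\top(x_k+Sx_{j+1/2})=0,\qquad j+2\le k\le j+n+1.\tag{7}$$

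Let $M=L_N\cdots L_1$. The *rate* $\rho$ of the cycle is the $N$-th root of the spectral radius of $M$. Its *dominant subspace* is the spectral subspace of $M$ for the eigenvalues of modulus $\rho^N$. The cycle is *invertible* if $u_j^\top Su_j\ne0$ for all $j$. Since $S\neq0$, almost every rotation of a given cycle is invertible.

The *cycle of $Y$* is obtained by continuing the directions of $p_1,\dots,p_n$ in the tangent run from $Y$. We denote its rate by $\rho(Y)$.

**Theorem 2.1** *The following hold for almost every $Y$.*

1. *The tangent run from $Y$ is well defined. From index $n-1$ on, it solves (5) on the cycle of $Y$, and this cycle is invertible.*
2. *The map $Y\mapsto(\text{cycle},z_{2N})$ is a submersion at $Y$, and $z_{2N}$ has a nonzero component in the dominant subspace.*

*Moreover, the cycle of $Y$ lies in any given nonempty open set of cycles with positive probability.*

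**Proof.** By (3) and (4), a well-defined tangent run follows its cycle and solves (5) from index $n-1$ on. Conversely, take an invertible cycle. Each $t_j$ is a nonzero linear function of $z_0$, so for almost every $z_0$ no $t_j$ vanishes. By (7), the solution is then a well-defined tangent run, starting from some shape $\bar Y$.

Being well defined and having an invertible cycle both amount to the nonvanishing of countably many rational functions of $Y$. These functions are nonzero at $\bar Y$, and hence almost everywhere.

The composition $(\text{cycle},z_0)\mapsto Y\mapsto(\text{cycle},M^2z_0)$ is a local diffeomorphism, so the second map is a submersion at $\bar Y$. That map is rational if we represent directions by $p_jp_j^\top/\|p_j\|^2$ and $t_{2N}$ by its square. It is therefore a submersion almost everywhere, and preimages of null sets are null. Fubini's theorem now gives the claim about the dominant component.

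Finally, the invertible cycle can be chosen in any nonempty open set. All shapes near $\bar Y$, and all their positive multiples, then have their cycles in that set. ■

## 3 Stability of the cycles

Call a cycle *stable* if $\rho<1$. Call it *repelling* if $\rho>1$, the dominant subspace is one-dimensional, and a solution spanning that subspace has $t_j\ne0$ for all $j$. Both conditions are open.

Our instability results rest on an energy identity. Multiply the second equation in (5) by $2t_j$ and use $x_{j+2}=x_{j+1/2}+\frac12p_j+p_{j+1}$. This gives

$$x_{j+1}^\top Hx_{j+1}-x_j^\top Hx_j+\|p_j\|^2+2p_j^\top p_{j+1}=0.\tag{8}$$

We first show that no smallness condition on $S$ makes all cycles stable.

**Theorem 3.1** *Under Assumption 2.1, there exists a repelling cycle.*

**Proof.** Call unit vectors $u_1,\dots,u_l$ a *block* if their Gram matrix is tridiagonal with nonzero subdiagonal and $u_1^\top Su_1\neq0$. Solve (5) along a block, starting from $z_1=\bar z:=(0,1)$. Let $\beta$ be the right-hand side of (6) for $j=l$. We claim that $t_2,\dots,t_l,\beta$ are all nonzero.

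Otherwise, for some $i\le l$, equations (5) hold for $1\le j\le i$ with $p_{i+1}=0$. Summing (8) over these $j$ gives $x_{i+1}^\top Hx_{i+1}+\|x_{i+1}\|^2=0$. Hence $u_1^\top x_3=u_1^\top x_{i+1}=0$. Then (5) for $j=1$ yields $u_1^\top Su_1=0$, a contradiction.

Now choose a unit vector $u_0$ with $u_0^\top Su_0\ne0$ and a block $u_2,\dots,u_n$ that is a basis of $u_0^\perp$. A generic rotation achieves both conditions involving $S$. Let $w\in u_0^\perp$ satisfy $w^\top u_2=1$ and $w^\top u_j=0$ for $3\le j\le n$. Put $u_1=(u_0+\alpha w)/\|u_0+\alpha w\|$. For $\alpha\neq0$ the basis $u_1,\dots,u_n$ continues to a cycle, in which $u_N=u_0$.

As $\alpha\to0$, the numbers $c_2$ and $c_N$ tend to zero, and the other $c_j$ in the period have nonzero limits. The lists $(u_0,u_1)$ and $(u_2,\dots,u_{n+1})$ tend to two blocks, with associated numbers $\beta,\beta'\ne0$. By (6), $c_2L_2$ and $c_NL_N$ tend to matrices with range spanned by $\bar z$. So $c_2c_NM$ tends to a rank-one matrix that maps $\bar z$ to $\beta\beta'\bar z$.

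For small $\alpha$, therefore, $M$ has a simple dominant eigenvalue asymptotic to $\beta\beta'/(c_2c_N)$, with an eigenvector tending to $\bar z$. Along the corresponding solution, $t_0,t_1,c_2t_2,\dots,c_2t_{n+1}$ have nonzero limits, by the claim. ■

To treat all cycles at once we use a weighted sum of (8). The first test sequence in the next proof is the one behind Fejér's bound on the first coefficient of a nonnegative trigonometric polynomial [5].

**Lemma 3.1** *Suppose that $H\succeq hI$ with $h>0$, and that $\lambda>1$ satisfies $(1+h)\cos\phi>\lambda+h/\lambda$. Let $(x_j)_{j\in\mathbb Z}$ satisfy (8) for all $j$, with $p_i^\top p_j=0$ for $2\le|i-j|\le n$ and $\sum_j\lambda^{-2j}\|x_j\|^2<\infty$. Then $x_j=0$ for all $j$.*

**Proof.** Put $w_j=\lambda^{-j}p_j$ and $\nu_l=\sum_jw_j^\top w_{j+l}$, so that $\nu_2=\dots=\nu_n=0$. For an absolutely summable real sequence $v$, let $a_l=\sum_iv_iv_{i-l}$. Then

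$$0\le\sum_j\Big\|\sum_iv_iw_{j+i}\Big\|^2=a_0\nu_0+2a_1\nu_1+2\sum_{l>n}a_l\nu_l.\tag{9}$$

We apply (9) to three sequences, whose unspecified entries are zero.

First let $v_i=\sin i\phi$ for $1\le i\le n+1$. Then $a_1=a_0\cos\phi$ and $a_l=0$ for $l>n$. Hence

$$\gamma:=\nu_0+2\nu_1\cos\phi\ge0.$$

Next let $v_i=\lambda^i$ for $i\le-1$. The inner sum in (9) is then $\lambda^{-j}x_j$, and $a_l=\lambda^{-l}/(\lambda^2-1)$. With $\delta=\sum_{l>n}\lambda^{-l}\nu_l$ we obtain

$$(\lambda^2-1)\sum_j\lambda^{-2j}\|x_j\|^2=\nu_0+2\nu_1/\lambda+2\delta.$$

Summing (8) with weights $\lambda^{-2j}$ gives $(\lambda^2-1)\sum_j\lambda^{-2j}x_j^\top Hx_j+\nu_0+2\lambda\nu_1=0$. Therefore

$$0\ge(1+h)\nu_0+2(\lambda+h/\lambda)\nu_1+2h\delta.\tag{10}$$

Finally let $v_i=\lambda^i$ for $i\le1$, and $v_{i+1}=\max\{0,\,2v_i\cos\phi-v_{i-1}\}$ for $i\ge1$. Without the maximum we would have $v_N=-v_0$, so $v_i=0$ for $i\ge N$. It follows that $a_l=\lambda^{-l}b$ for $l>n$, where $b=\sum_i\lambda^iv_i$.

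The sequence is concave from $i=0$ for as long as it is positive. Thus $v_i\le\lambda^i$ for all $i$, which gives $a_1\le b/\lambda$. Also $v_{i-1}+v_{i+1}\ge2v_i\cos\phi$ for all $i$, which gives $a_1\ge a_0\cos\phi$. By (9),

$$2b\delta\ge-\frac{a_1\gamma}{\cos\phi}\ge-\frac{b\gamma}{\lambda\cos\phi}.$$

Substitute this bound and $2\nu_1=(\gamma-\nu_0)/\cos\phi$ in (10). The result is

$$0\ge\big[(1+h)\cos\phi-\lambda-h/\lambda\big]\nu_0+\lambda\gamma.$$

Hence $\nu_0=0$. The sequence $x_j$ is then constant, and summability makes it zero. ■

**Theorem 3.2** *If $S\succeq\sigma I$ with $\sigma>\sigma_n$, then every cycle is repelling and has $\rho>\sqrt{1+\sigma}$.*

**Proof.** Let $h=1+\sigma$. By (1), $(h-1)/(h+1)>\sin\phi$, that is, $(1+h)\cos\phi>2\sqrt h$. Given a cycle, choose $\lambda>\sqrt h$ as in Lemma 3.1, such that no eigenvalue of $M$ has modulus $\lambda^N$. The cycle is invertible, so its solutions extend to all $j\in\mathbb Z$. Let $\mathcal X$ be the real space of solutions belonging to the eigenvalues of modulus greater than $\lambda^N$.

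Suppose that $\mathcal X=\{0\}$. Take the solution with $z_0=(0,1)$ and redefine $x_j=0$ for $j<0$. Identity (8) is trivial whenever $p_j=0$, so this nonzero sequence contradicts Lemma 3.1.

Now suppose that a solution in $\mathcal X$ has $t_i=0$. Redefine $x_j=x_i$ for $j>i$. Lemma 3.1 applies again and gives $z_i=0$. Each functional $t_i$ is therefore injective on $\mathcal X$. Thus $\dim\mathcal X=1$, and the cycle is repelling with $\rho>\lambda$. ■

The next result shows that the order $1/n$ cannot be lowered.

**Theorem 3.3** *There is a cycle, depending only on $n$, whose rate satisfies $\rho\le(8N\|S\|)^{1/(n+1)}$ whenever $8N\|S\|<1$.*

**Proof.** Let $c=1/(2\cos\phi)>1/2$. Consider the tridiagonal matrix of order $n+1$ with diagonal entries $1$ and off-diagonal entries $-c$. It is positive semidefinite, with kernel spanned by $(\sin i\phi)_{i=1}^{n+1}$. So it is the Gram matrix of vectors $u_1,\dots,u_{n+1}\in\mathbb R^n$, any $n$ of which are independent. Iterating the isometry $u_i\mapsto u_{i+1}$ produces a cycle. We keep the signs so obtained, for which $c_j=-c$ and $\sum_{i=1}^{n+1}\sin(i\phi)\,u_{k-i}=0$.

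For a solution of (5) and all large $l$, put

$$b_j=u_j^\top Sx_{j+1/2},\qquad\beta_l=\max_{l-n\le i\le l}|b_i+\dots+b_l|.$$

Let $\xi$ be a sequence supported in $[l-n,l]$, with total variation $V(\xi)$ on $\mathbb Z$. Summation by parts gives $|\sum_j\xi_jb_j|\le V(\xi)\beta_l$.

Take the inner product of the linear relation above with $x_k$. By (7),

$$c\,t_k\sin\phi=\sum_{i=1}^{n+1}\sin(i\phi)\,b_{k-i}.\tag{11}$$

These weights have variation at most $2$, so $|t_k|\le4\cot\phi\,\beta_{k-1}\le2N\beta_{k-1}$. The difference of two consecutive instances of (11) has $N$ weights, which decrease from $\sin\phi$ to $-\sin\phi$. Treating the first weight separately, we get

$$|t_k-t_{k-1}|\le10\max\{\beta_{k-1},\beta_{k-2}\}.$$

Next write $x_{k+1}=\sum_{j=k-n}^{k-1}\xi_ju_j$, and let $D=\sum_{j\in\mathbb Z}(\xi_{j+1}-\xi_j)^2$. We have $D\ge4\sin^2(\pi/(2N-2))\sum_j\xi_j^2$, and $s^{-1}\sin^2s$ increases on $(0,\pi/4]$. Hence

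$$\|x_{k+1}\|^2=cD-4c\sin^2(\phi/2)\sum_j\xi_j^2\ge\frac{cD}{N}\ge\frac{V(\xi)^2}{2N^2}.$$

By (7), we also have $\|x_{k+1}\|^2=-\sum_j\xi_jb_j\le V(\xi)\beta_{k-1}$. Thus $\|x_{k+1}\|\le2N\beta_{k-1}$.

Finally, fix $l-n\le i\le l$ and let $a_j=u_i+\dots+u_{j-1}$ for $i<j\le l+1$. Since $2c>1$, we have $\|a_j\|\le1$. Two summations by parts give

$$\sum_{j=i}^lb_j=a_{l+1}^\top Sx_{l+1}-t_l\,q(a_{l+1})+\sum_{j=i+1}^l(t_j-t_{j-1})\,q(a_j).$$

Therefore $\beta_l\le(2N+N+5n)\|S\|\max_{1\le i\le n+1}\beta_{l-i}$. So $\beta_l$, and with it $z_l$, decays at the stated rate. ■

The constant $1/8$ is not optimal. An exact identity shows, however, that a stable cycle can no longer be guaranteed at $\|S\|=2/n$.

**Theorem 3.4** *If $\operatorname{tr}S=2$, then (5) has nonconstant $N$-periodic solutions on every cycle, so no cycle is stable.*

**Proof.** The periodic step sequences $p_j=t_ju_j$ with $\sum_{j=0}^{N-1}p_j=0$ form a two-dimensional space $\mathcal K$. Each defines a closed polygon $(x_j)$ up to translation. For $p,p'\in\mathcal K$ let

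$$\Omega(p',p)=\sum_{j=0}^{N-1}p_j'^\top(x_{j+2}+Sx_{j+1/2}).$$

Translating by $\xi$ adds $u_j^\top H\xi$ to the $j$-th residual in (5). So it suffices to show that $\Omega=0$, because a translation then cancels all the residuals. The computation behind (8) gives $2\Omega(p,p)=\|\sum_jp_j\|^2=0$. Hence $\Omega$ is antisymmetric, and only one value needs to be computed.

Take $0\ne p\in\mathcal K$ with $p_0=0$, and set $x_0=x_1=0$. For $2\le i\le n+1$,

$$x_i=p_1+\dots+p_{i-1}=-(p_i+\dots+p_{n+1}),$$

so these $n$ vectors are nonzero and mutually orthogonal. The vector $p_0'=\sum_{i=2}^{n+1}x_i/\|x_i\|^2$ is orthogonal to $p_2,\dots,p_n$, and is thus parallel to $u_0$. Complete it to $p'\in\mathcal K$ by $p_j'=\gamma_jp_j$, where $\gamma_1=0$ and $\gamma_i-\gamma_{i-1}=\|x_i\|^{-2}$. Since $p_j^\top x_{j+2}=0$ for $1\le j\le n+1$,

$$\Omega(p',p)=p_0'^\top x_2+\sum_{j=1}^{n+1}\gamma_j\big(q(x_{j+1})-q(x_j)\big)=1-\sum_{i=2}^{n+1}\frac{q(x_i)}{\|x_i\|^2}=1-\tfrac12\operatorname{tr}S.\qquad■$$

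Passing from stability to nonlinear convergence will require one more condition.

**Definition 3.1** *A cycle is observable at $j$ if the map $z_j\mapsto(t_j,t_{j+N},\dots,t_{j+nN})$ is injective. A symmetric matrix $S$ is generic if some invertible cycle is observable at $0$.*

Observability is unchanged by rescaling the $u_j$, so for the cycle of $Y$ it is the nonvanishing of a rational function of $Y$. A shift of a cycle is again a cycle. Arguing as in Theorem 2.1, we see that for generic $S$ the cycle of almost every $Y$ is observable at every $j$.

Generic matrices form an open set. The next lemma shows that this set has full measure, and it also gives the rate for small $S$.

**Lemma 3.2** *Fix a symmetric $\hat S\ne0$ and let $S=\omega\hat S$. Then $S$ is generic for all but finitely many $\omega>0$. For almost every $Y$, the ratio $\rho(Y)/\omega^{1/(n+1)}$ has a finite positive limit as $\omega\downarrow0$.*

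**Proof.** Take a cycle that is invertible for $\hat S$, and let $\omega$ be small. By (7),

$$u_j^\top Hx_k=u_j^\top S\big(\tfrac12p_j+p_{j+1}+\dots+p_{k-1}\big),\qquad k-n-1\le j\le k-2.$$

These equations determine $x_k$, so $n+1$ consecutive values $t_j$ are coordinates on the space of solutions. Substituting in (6) gives

$$t_k=\omega\sum_{i=1}^{n+1}\beta_{k,i}\,t_{k-i}.\tag{12}$$

The coefficients are $N$-periodic in $k$ and continuous in the cycle and in $\omega$, up to $\omega=0$. Since $u_{k-n-1}=u_{k+1}$, at $\omega=0$ the last one equals

$$\beta_k=-u_{k+1}^\top\hat Su_{k+1}/(2c_{k+1})\ne0.$$

Put $t_k=\omega^{k/(n+1)}s_k$. As $\omega\downarrow0$, recurrence (12) tends to $s_k=\beta_ks_{k-n-1}$. Because $N$ and $n+1$ are coprime, this limit satisfies $s_{k+(n+1)N}=\beta_1\cdots\beta_N\,s_k$. Hence, locally uniformly in the cycle,

$$\rho/\omega^{1/(n+1)}\to|\beta_1\cdots\beta_N|^{1/((n+1)N)}.$$

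The indices $0,N,\dots,nN$ cover all residues modulo $n+1$. So the limit recurrence is observable at $0$, and the same holds for small $\omega>0$. The observability determinant of (5) is a polynomial in $\omega$, which proves the first claim.

As $\omega\downarrow0$, the steps $p_1,\dots,p_n$ from $Y$ tend to $y_2-y_1,\dots,y_n-y_{n-1},-y_n$. For almost every $Y$ these vectors continue to an invertible cycle, since this is a nonempty condition given by the nonvanishing of polynomials. The cycle of $Y$ tends to that cycle, and the second claim follows. ■

## 4 Local behavior of the nonlinear iteration

The errors $e_k$ make the cycle drift, and one unusually short step can change it a great deal. In the repelling case such steps do not occur. In the stable case they must be excluded by a measure estimate, for which we track the dependence on the starting shape.

For a function $\psi$ on a set $G$ of shapes, and a weight $\kappa>0$, let

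$$\|\psi\|_G=\sup_G\|\psi\|+\kappa\operatorname{Lip}_G\psi.$$

This norm is submultiplicative, and $\|1/\psi\|_G\le\|\psi\|_G/\inf_G|\psi|^2$ for scalar $\psi$. A smooth map $\Psi$ satisfies $\|\Psi(\psi)-\Psi(\chi)\|_G\le C\|\psi-\chi\|_G$ when $\psi$ and $\chi$ are close in this norm to a fixed point of its domain. If $G$ is a single shape, we recover the ordinary norm.

Fix a shape $\bar Y$ for which Theorem 2.1 holds. Let $(\bar u_j)$ be its cycle and $\rho$ its rate. Denote the tangent iterates by $y_j=y_j(Y)$. By Lemma 2.1 and induction, for every $K$ there is a neighborhood $W$ of $\bar Y$ on which the iterates of Algorithm 2.1 satisfy

$$\|x_j/\epsilon-y_j\|_W=\mathcal O(\epsilon),\qquad j\le K.\tag{13}$$

Let $\theta$ be a local coordinate on the manifold of cycles that vanishes at $(\bar u_j)$, with associated vectors $u_j(\theta)$ and matrices $L_j(\theta)$. In Algorithm 2.1, choose the signs so that $u_j$ is near $\bar u_j$. Let $\theta_k$ be the cycle obtained by continuing $(u_{k-n+1},\dots,u_k)$, and note that $u_k=u_k(\theta_k)$. Define the predicted step length $\tilde t_k$ by

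$$(x_k,\tilde t_k)=L_k(\theta_{k-1})z_{k-1}.$$

**Lemma 4.1** *There are $c_*,C>0$, independent of $k$, $G$, and $\kappa$, with the following property. Suppose that the run is well defined on $G$ up to $x_k$, where $k>2N$, and that $\|u_j-\bar u_j\|_G\le c_*$ for $k-n-1\le j<k$. Suppose also that*

$$R_k=\max_{k-n-1\le j\le k}\|x_j\|_G\le c_*,\qquad\alpha_k=R_k^2\,\|1/\tilde t_k\|_G\le c_*.$$

*Then iteration $k$ is well defined, $|t_k|\ge|\tilde t_k|/2$, and*

$$\|\theta_k-\theta_{k-1}\|_G\le C\alpha_k,\qquad\|z_k-L_k(\theta_{k-1})z_{k-1}\|_G\le C\alpha_k\|z_{k-1}\|_G.\tag{14}$$

**Proof.** Lemma 2.1 gives $\|e_{k-1}\|_G+\|e_k\|_G\le CR_k^2$. The vector $\tilde u=u_k(\theta_{k-1})$ is normal to $u_{k-n},\dots,u_{k-2}$. Let $d=p_k-\tilde t_k\tilde u$. By (3), (4), and the definition of $\tilde t_k$,

$$u_j^\top d=u_j^\top(e_k-e_{k-1})\quad(k-n\le j\le k-2),\qquad u_{k-1}^\top d=u_{k-1}^\top e_k.$$

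So $a=d/\tilde t_k$ satisfies $\|a\|_G\le C\alpha_k$. We have $u_k=(\tilde u+a)/\|\tilde u+a\|$ and $t_k=\tilde t_k\|\tilde u+a\|$. Thus $\theta_k$ and $t_k/\tilde t_k$ are smooth functions of $a$ and the previous directions. At $a=0$ they equal $\theta_{k-1}$ and $1$, and (14) follows. ■

Choose $0<\rho_0<\rho_-<\rho<\rho_+$, with $\rho_0^N$ larger than the moduli of the nondominant eigenvalues of $M$. There are linear coordinates $(v,w)$ for $z$, smooth in $\theta$ and $N$-periodic in $k$, in which $L_k=\operatorname{diag}(B_k,D_k)$ and, at $\theta=0$,

$$\|B_k\|<\rho_+,\qquad\|B_k^{-1}\|<1/\rho_-,\qquad\|D_k\|<\rho_0.\tag{15}$$

To obtain them, extend the dominant and complementary spectral subspaces of $M$ smoothly in $\theta$. At $\theta=0$ use real Jordan bases with small off-diagonal terms. Transport the two bases to $k=1,\dots,N-1$ by $L_k/\rho$ and $L_k/\rho_0'$ respectively, with $\rho_0'$ slightly below $\rho_0$. The block $w$ may be absent.

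Fix $\theta_*>0$ so that, for $\|\theta\|_G\le\theta_*$, the bounds (15) hold in the norm $\|\cdot\|_G$ with a margin, and $\|u_j(\theta)-\bar u_j\|_G\le c_*$. Let $(v_k,w_k)$ be the coordinates of $z_k$ at $\theta_k$. By (14), in this norm,

$$v_k=B_k(\theta_{k-1})v_{k-1}+\mathcal O(\alpha_k\|z_{k-1}\|_G),\qquad w_k=D_k(\theta_{k-1})w_{k-1}+\mathcal O(\alpha_k\|z_{k-1}\|_G).\tag{16}$$

We begin with the repelling case.

**Theorem 4.1** *For almost every $Y$ whose cycle is repelling, there is $r(Y)>0$ such that, for all sufficiently small $\epsilon$, Algorithm 2.1 started from $\epsilon Y$ produces an iterate outside $B(0;r(Y))$.*

**Proof.** Take $\bar Y=Y$, $G=\{Y\}$, and $\rho_->1$. Here $v$ is a scalar, and no step of the dominant solution vanishes. So, after reducing $\theta_*$, there is $\delta>0$ such that $\|w_{k-1}\|\le\delta|v_{k-1}|$ and $\|\theta_{k-1}\|\le\theta_*$ imply $|\tilde t_k|\ge|v_{k-1}|/C$. Call an index $j$ *good* if

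$$\|\theta_j\|\le\theta_*,\qquad\|w_j\|\le\delta|v_j|,\qquad|v_j|\ge\rho_-|v_{j-1}|>0.$$

The tangent run has a nonzero dominant component, so it satisfies these inequalities strictly for all large $j$. By (13), there is $K$ such that $K-N,\dots,K$ are good for all small $\epsilon$. Moreover, $\theta_K$ and $v_K$ tend to zero with $\epsilon$.

Suppose that $k>K$, that $K-N,\dots,k-1$ are good, and that $|v_{k-1}|\le r$. Then $R_j$ and $\alpha_j$ are at most $C|v_{j-1}|$ for $K<j\le k$. Geometric growth gives $\sum_{j=K+1}^k\alpha_j\le Cr$. If $r$ is small, independently of $\epsilon$, then (14)–(16) show that $k$ is good.

Hence $|v_k|$ grows geometrically until it exceeds $r$. At that index, $\max\{\|x_k\|,\|x_{k+1}\|\}\ge r/C$. ■

In the stable case the dominant eigenvalues may be complex, so the predicted step can repeatedly come close to zero relative to the iterates. We show that few shapes bring it close enough to matter. Recall that the R-factor of a run converging to $0$ is $\limsup_k\|x_k\|^{1/k}$.

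**Theorem 4.2** *Let $S$ be generic and let $\eta>0$. Outside a set of shapes whose probability tends to zero with $\epsilon$, every $Y$ with $\rho(Y)<1$ has the following property. The run of Algorithm 2.1 from $\epsilon Y$ is well defined, stays in $B(0;\eta)$, and converges to $0$ with an R-factor within $\eta$ of $\rho(Y)$. Its step directions are, up to sign, asymptotic to a cycle.*

**Proof.** Let $\bar Y$ satisfy Theorem 2.1 and have a stable cycle that is observable at every index. By a countable covering and the absolute continuity of $\mathbb P$, it suffices to prove the claim for Lebesgue measure on a neighborhood of $\bar Y$. Since $0<\rho<1$, we may require $\rho_+-\rho_0<\eta$ and $\rho_+^4<\rho_0^3$. Then $\rho_+<1$, and $\tau=\rho_+^3/\rho_0^2$ satisfies $\tau\rho_+<\rho_0$.

By Theorem 2.1, the values $(\theta,v)$ of the tangent run at index $2N$ extend to local coordinates $(\theta,v,\xi)$ for $Y$. We measure volumes and Lipschitz constants in these coordinates. Let $W$ be the ball of radius $\kappa$ around $\bar Y$. Any smooth function of $Y$ is then within $\mathcal O(\kappa)$ of its value at $\bar Y$ in the norm $\|\cdot\|_W$. Fix $\kappa$ so small that, by (13) and for small $\epsilon$, we have $\|\theta_{2N}\|_W\le\theta_*/2$ and the hypothesis on directions in Lemma 4.1 holds at $k=2N+1$. Constants below may depend on $\kappa$, but not on $k$ or $\epsilon$.

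*Runs without short steps.* Set $G_{2N}=W$ and

$$G_k=\{Y\in G_{k-1}:\ |\tilde t_k|\ge\epsilon^{4/3}\rho_0^k\}.$$

We claim that, for a constant $C_0$ and all small $\epsilon$,

$$\|\theta_k\|_{G_k}\le\theta_*,\qquad\|v_k\|_{G_k}+\|w_k\|_{G_k}\le C_0\,\epsilon\rho_+^k.$$

This holds at $k=2N$ by (13). If it holds up to $k-1$, then $R_k$ and $\|\tilde t_k\|_{G_k}$ are at most $C\epsilon\rho_+^k$. Hence

$$\alpha_k\le\frac{C\epsilon^3\rho_+^{3k}}{\epsilon^{8/3}\rho_0^{2k}}=C\epsilon^{1/3}\tau^k.$$

The sum of these bounds tends to zero with $\epsilon$, so (14)–(16) close the induction. Since $\tau\rho_+<\rho_0$, relation (16) also gives $\|w_k\|_{G_k}\le C\epsilon\rho_0^k$.

On $\bigcap_kG_k$ the run is therefore well defined, $\theta_k$ converges, $\|x_k\|\le C\epsilon\rho_+^k$, and $\|p_k\|\ge\epsilon^{4/3}\rho_0^k/2$ for $k>2N$. The R-factor and $\rho(Y)$ both lie in $[\rho_0,\rho_+]$. It remains to bound the excluded volume.

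*The excluded volume.* Define

$$\Phi_k(\theta)=B_k(\theta)\cdots B_{2N+1}(\theta),\qquad\zeta_k=\epsilon^{-1}\Phi_k(\theta_k)^{-1}v_k.$$

By (15), $\Phi_k^{-1}$ has norm at most $C\rho_-^{-k}$. Telescoping the product gives

$$\|\Phi_k(\theta_k)^{-1}-\Phi_k(\theta_{k-1})^{-1}\|_{G_k}\le Ck\rho_-^{-k}\alpha_k.$$

Together with (16), this yields $\|\zeta_k-\zeta_{k-1}\|_{G_k}\le C\epsilon^{1/3}k(\tau\rho_+/\rho_-)^k$. Summing and using (13), we find that, uniformly in $k$,

$$\|\theta_k-\theta\|_{G_k}+\|\zeta_k-v\|_{G_k}\le C\epsilon^{1/3}.$$

For small $\epsilon$, the map $Y\mapsto(\theta_k,\zeta_k,\xi)$ is thus injective on $G_k$. Its image is uniformly bounded and its inverse is $2$-Lipschitz.

Let the row vector $\ell_k(\theta)$ give the $t$-component of the state with coordinates $(v,0)$ at index $k$. Observability implies $\ell_k(0)\ne0$, so we may assume that $\|\ell_k(\theta)\|\ge1/C$ for $\|\theta\|\le\theta_*$. On $G_{k-1}$,

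$$\tilde t_k/\epsilon=\ell_k(\theta_{k-1})\Phi_k(\theta_{k-1})\,\zeta_{k-1}+\mathcal O(\rho_0^k),\qquad\|\ell_k\Phi_k\|\ge\rho_-^k/C.$$

For each value of $\theta_{k-1}$, exclusion at index $k$ therefore confines $\zeta_{k-1}$ to a slab of width $C(\rho_0/\rho_-)^k$. Fubini's theorem and the Lipschitz inverse give

$$\operatorname{vol}(G_{k-1}\setminus G_k)\le C(\rho_0/\rho_-)^k,$$

uniformly in $\epsilon$. For fixed $k$ this volume tends to zero with $\epsilon$, because for almost every $Y$ each $\tilde t_j/\epsilon$ tends to a nonzero tangent step length. By dominated convergence, the sum over $k$ tends to zero. ■

We can now answer the question raised in the introduction. Let $P_{\rm out}(\epsilon,r)$ be the probability that Algorithm 2.1, started from $\epsilon Y$, produces an iterate outside $B(0;r)$. Let $P_{\rm conv}(\epsilon,r)$ be the probability that it is well defined, stays in $B(0;r)$, and converges R-linearly to $x_*=0$.

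**Theorem 4.3** *Let Assumption 2.1 hold.*

1. *There is $r>0$ such that $\liminf_{\epsilon\to0}P_{\rm out}(\epsilon,r)>0$.*
2. *If $S\succ\sigma_nI$, then $\lim_{r\to0}\liminf_{\epsilon\to0}P_{\rm out}(\epsilon,r)=1$.*
3. *If $S$ is generic and $\|S\|<1/(8(n+2))$, then $\liminf_{\epsilon\to0}P_{\rm conv}(\epsilon,r)$ has a positive lower bound independent of $r>0$.*
4. *Given a symmetric $\hat S\ne0$ and $\delta>0$, there are $\omega_0,K>0$ with the following property. If $S=\omega\hat S$ with $0<\omega<\omega_0$, then for all sufficiently small $\epsilon$, with probability at least $1-\delta$, the run converges to $x_*$ with an R-factor between $\omega^{1/(n+1)}/K$ and $K\omega^{1/(n+1)}$.*

**Proof.** The cycle of $Y$ is repelling with positive probability, by Theorems 2.1 and 3.1. If $S\succ\sigma_nI$, it is repelling with probability one, by Theorem 3.2. Items 1 and 2 then follow from Theorem 4.1 and Fatou's lemma.

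In item 3, the stable cycles form a nonempty open set by Theorem 3.3, so Theorems 2.1 and 4.2 apply. Item 4 follows from Lemma 3.2 and Theorem 4.2, with $\eta$ a small multiple of $\omega^{1/(n+1)}$. ■

## 5 Concluding remarks

The small-residual explanation of the Gauss-Newton search step is correct for most starting simplices when the dimension is fixed and $S$ tends to zero. In that regime, $n+1$ evaluations reduce the error by a factor of the same order as one exact Gauss-Newton iteration. But for no $S\neq0$ does it cover almost all simplices, and no bound on $\|S\|$ independent of $n$ guarantees local convergence from a positive fraction of them. A safeguard such as the rigorous step of [7] can therefore be needed arbitrarily close to a solution at which Gauss-Newton converges quickly.

Our results concern Algorithm 2.1 in exact arithmetic. Choosing the closest points, shortening steps, or inserting trust-region steps breaks the periodicity, and we make no claim about those variants. Theorem 4.1 does not exclude a later return to the neighborhood, and the fraction in item 3 of Theorem 4.3 may depend on $n$ and $S$.

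We have found the order of the threshold, but not its constant. Theorem 3.4 suggests that no cycle is stable when $S\succeq0$ and $\operatorname{tr}S>2$, and we have not proved this.
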